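\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\per}[1]{\lVert#1\rVert_{\mathrm{per}}}
\newcommand{\mean}[1]{\langle#1\rangle}
\newcommand{\Er}{E_{\mathrm{rank}}}
\newcommand{\Ec}{E_{\mathrm{cert}}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sym}{sym}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Best achievable accuracy of RNN models\\ that admit a velocity-form design}
\author{Claude}
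\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which plants can be modelled by recurrent neural networks
(RNNs) that are suitable for offset-free control design in velocity form. The
design rests on a rank condition and on a matrix inequality in the network
weights. For square fading-memory plants with inputs in a compact convex set, we
determine the infimal worst-case simulation error at which each condition can be
met by RNNs with biases and of arbitrary size. For stable models satisfying the
rank condition, it is the distance of the static characteristic from the
polynomial embeddings. For stable models satisfying the inequality over the whole
operating range, it is the distance of the plant from the minimum-phase polynomial
filters, measured only on mean responses to periodic inputs. The two differ: for
a cubic plant with identity static characteristic and outputs of modulus below
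$1.03$, the first is zero and the second is at least $1/2$. If the model need not
be stable, the inequality can be met with arbitrarily small error for every plant
in the class.
\end{abstract}

\noindent\textbf{Keywords:} recurrent neural networks; velocity form; linear matrix
inequalities; universal approximation; minimum-phase systems

\section{Introduction}
Indirect data-based control proceeds in two stages: a model is identified, and a
controller is designed for it. Recurrent neural networks (RNNs) suit both stages.
They approximate every system with fading memory
\cite{boyd,grigoryeva}, and their activation functions obey sector bounds that
turn analysis and design into linear matrix inequalities (LMIs)
\cite{revay,gokhale}. For offset-free tracking, Ravasio, Abdulaziz, Farina and
Ballarino \cite{source} have recently extended to deep RNNs the velocity form used
in linear predictive control \cite{betti}. Their method has two requirements. The
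first is a \emph{rank condition}, which excludes a zero at $z=1$ for every choice
of the activation slopes. The second is a \emph{design inequality}, which yields a
stabilising feedback and the terminal ingredients of a predictive controller.

Both are conditions on the weights, and many different networks reproduce the same
plant. When a condition fails, one would therefore like to know whether another
network could succeed, or whether the obstacle lies in the plant. For the rank
condition, it is suggested in \cite{source} that uniqueness of the steady states
of the plant should be enough, and enforcing the condition during training is
proposed as future work. For the design inequality, to our knowledge, the question
has not been raised.

Concerning integral action, the available results give sufficient conditions on a
fixed system. Low-gain designs rely on a monotone or contracting steady-state map
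\cite{desoer,simpson}, and an LMI test of this property for contracting networks
is given in \cite{gokhale}. In process control, Wright and Kravaris \cite{wright}
replace the output with a minimum-phase output having the same steady states. None
of these works optimises over the models of a plant.

Concerning approximation, the open-loop contraction LMI of \cite{revay} is known
not to restrict the approximation of fading-memory systems. Static smooth
bi-Lipschitz maps factor into near-identity maps \cite{bartlett}, and
diffeomorphisms can be approximated by invertible networks \cite{teshima}.
Recurrent networks with contracting inverses are parametrised in \cite{zhang}.
These results do not settle our question, since a plant may admit integral control
without having a stable inverse.

In this work we answer the question for square fading-memory plants, with the
error measured uniformly over time and over all inputs in a compact convex set.
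The contributions are the following.

\noindent\emph{(i)} We compute the infimal error of stable models satisfying the
rank condition. It depends only on the response of the plant to \emph{constant}
inputs (Theorem~\ref{th:rank}).

\noindent\emph{(ii)} We give an exact variational formula for the infimal error of
stable models satisfying the design inequality over the whole operating range. It
depends only on the mean response of the plant to \emph{periodic} inputs
(Theorem~\ref{th:main}). We derive a sufficient condition for this error to
vanish and a topological lower bound for it. For a family of plants with
rate-dependent gain, these determine the error within a factor of two.

\noindent\emph{(iii)} We show that every plant in the class has arbitrarily
accurate models that satisfy the global design inequality, if they are allowed to
contain a hidden oscillation (Theorem~\ref{th:clock}). Open-loop stability of the
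model, which the design itself does not need, is thus essential in \emph{(ii)}.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:rank},
\ref{sec:design} and~\ref{sec:clock} present the three results,
Section~\ref{sec:case} treats the example, and Section~\ref{sec:concl} concludes.
All proofs are collected in the Appendix.

\smallskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and
$\sym M=(M+M^\top)/2$. Matrices carry the spectral norm, and $\D_+$ is the set of
positive definite diagonal matrices. A \emph{history} is a bounded sequence
$a=(a_0,a_1,\dots)$ in $\R^m$, where $a_j$ is the value $j$ steps ago. The history
of a signal $u$ at time $k$ is $u^k=(u(k),u(k-1),\dots)$. We set
$\tau a=(a_1,a_2,\dots)$ and $\norm{a}_\rho=\sup_j\rho^j|a_j|$ for $\rho\in(0,1)$.
A function $f$ of histories induces the operator
$\mathbf f(a)=(f(a),f(\tau a),\dots)$, and $\partial_jf$ is its derivative with
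respect to $a_j$. The letter $c$ denotes constants that may change from line to
line.

\section{Problem statement}\label{sec:problem}
\subsection{Plant and model class}
Let $\cU$ be the set of histories with entries in $\U\subset\R^m$, with the
product topology. The output of the plant at time $k+1$ is $p(u^k)$.

\begin{ass}\label{as:plant}
The set $\U$ is compact and convex, with $0$ in its interior, and
$p:\cU\to\R^m$ is continuous.
\end{ass}

The set $\cU$ is compact, and continuity of $p$ is the fading-memory property
\cite{boyd}. The \emph{static characteristic} is $G(u)=p(u,u,\dots)$. For a
function $f$ on $\cU$, let $\norm f=\sup_{\cU}|f|$, and let $\Lip_\rho f$ be its
Lipschitz constant with respect to $\norm{\cdot}_\rho$. For $a\in\cU$ of period
$N$, we define
\[
\mean f(a)=\frac1N\sum_{j=0}^{N-1}f(\tau^ja),\qquad
\per f=\sup_{a\in\cU\ \text{periodic}}|\mean f(a)| .
\]

The models are RNNs with $m$ inputs, $m$ outputs, and any number of states and
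neurons:
\begin{equation}\label{eq:rnn}
\begin{cases}
x(k+1)=Ax(k)+Bu(k)+B_ss(k)+b_x\\
s(k)=\sigma(v(k)),\quad v(k)=\tilde Ax(k)+\tilde Bu(k)+\tilde B_ss(k)+b_v\\
y(k)=Cx(k).
\end{cases}
\end{equation}
This is the class of \cite{source} with constant biases, as in \cite{revay}. The
biases cancel in the velocity form. We include them because a $\tanh$ network
without biases, started at the origin, represents only odd plants. Our lower
bounds hold a fortiori without them.

\begin{ass}\label{as:net}
The map $\sigma$ acts componentwise, and each $\sigma_i$ is bounded and $C^1$ with
$0<\sigma_i'\le1$. The matrix $\Phi=I-\Theta\tilde B_s$ is nonsingular for all
$\Theta\in\D_+$ with $\Theta\preceq I$.
\end{ass}

Both assumptions are in force throughout. The equation for $s$ has a solution by
Brouwer's theorem. It is unique by the mean value theorem, and $C^1$ in $(x,u)$ by
the implicit function theorem. Hence $x(k+1)=F(x(k),u(k))$ with $F$ of class
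$C^1$. All our constructions work with any one activation function of this type,
for instance $\tanh$.

A trajectory is \emph{admissible} if it starts from a given state $x(0)=x^\circ$
and has inputs in $\U$. A \emph{model} is an RNN together with a state $x^\circ$
such that all admissible trajectories stay in one bounded set. Setting $u(k)=0$
for $k<0$, its error is
\[
\err=\sup\{|y(k+1)-p(u^k)|:\ k\ge0,\ \text{admissible trajectories}\}.
\]

\begin{definition}\label{def:stable}
A model is \emph{stable} if $F(x^\circ,0)=x^\circ$ and there are $c>0$ and
$\lambda\in(0,1)$ such that every product of $j$ consecutive Jacobians
$\partial F/\partial x$ along an admissible trajectory has norm at most
$c\lambda^j$.
\end{definition}

Every contracting RNN, started at its equilibrium for $u=0$, is stable. We call a
map $z\mapsto W\sigma(Vz+b)+b'$ a \emph{shallow network}, and we call a system
\emph{feedforward} if it is a loop-free interconnection of delays, affine maps and
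shallow networks. A feedforward RNN forgets its initial state in finite time, so
it is stable when started at rest.

\subsection{The two conditions of the velocity-form design}
The \emph{rank condition} \cite[Assumption~4(ii)]{source} requires that
\[
M(\Theta)=\begin{bmatrix}
I-A-B_s\Phi^{-1}\Theta\tilde A&-B-B_s\Phi^{-1}\Theta\tilde B\\ C&0
\end{bmatrix}
\]
be nonsingular for all $\Theta\in\D_+$ with $\Theta\preceq I$.

The state of the velocity form is $\xi=(\Delta x,\epsilon)$, where $\Delta x$ is
the state increment and $\epsilon$ the tracking error. Let $q$ stand for the
increment of $s$. Given gains $K=[K_x\ K_\epsilon]$ and $\tilde K$, define the
following linear functions of $(\xi,q)$:
\begin{equation}\label{eq:vel}
\begin{aligned}
\Delta u&=K\xi+\tilde Kq,&
\Delta v&=\tilde A\Delta x+\tilde B\Delta u+\tilde B_sq,\\
\Delta x^+&=A\Delta x+B\Delta u+B_sq,&
\xi^+&=(\Delta x^+,\ \epsilon+C\Delta x^+).
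\end{aligned}
\end{equation}
Written as a quadratic form, the \emph{design inequality} of
\cite[Theorem~1]{source} is
\begin{equation}\label{eq:lmi}
|\xi^+|_P^2-|\xi|_P^2+2(\Delta v-q)^\top S(q-\Lambda\Delta v)<0
\qquad\forall(\xi,q)\ne0,
\end{equation}
where $P\succ0$, $S\in\D_+$, and $\Lambda$ is diagonal with
$0\preceq\Lambda\prec I$.

\begin{definition}
A model is \emph{certified} if \eqref{eq:lmi} holds for some
$K,\tilde K,P,S,\Lambda$ and, for each $i$, all admissible values of $v_i$ lie in
one interval on which $\sigma_i'\ge\Lambda_{ii}$. It is \emph{globally certified}
if this is so with $\Lambda=0$.
\end{definition}

Regional certificates are therefore allowed, provided their sector bounds cover
the operating range. For $\Lambda=0$, a change of variables turns \eqref{eq:lmi}
into an LMI. A second inequality is imposed in \cite{source} to make the control
law well posed. For $\Lambda=0$ it follows from \eqref{eq:lmi} with $\xi=0$, and
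our lower bounds do not use it, so adding it changes none of the results.

\begin{lemma}\label{lem:basic}
If \eqref{eq:lmi} holds, then $K_\epsilon$ is nonsingular. If it holds with
$\Lambda=0$, then the rank condition holds.
\end{lemma}

Our goal is to determine
\begin{align*}
\Er(p)&=\inf\{\err:\ \text{stable models satisfying the rank condition}\},\\
\Ec(p)&=\inf\{\err:\ \text{stable certified models}\}.
\end{align*}
Both are $1$-Lipschitz functions of $p$ for the norm $\norm\cdot$.

\section{The rank condition}\label{sec:rank}
We call a polynomial map $h:\R^m\to\R^m$ an \emph{embedding} if
$|u-u'|\le\gamma|h(u)-h(u')|$ for some $\gamma$ and all $u,u'\in\U$.

\begin{theorem}\label{th:rank}
Under Assumptions~\ref{as:plant} and~\ref{as:net},
\[
\Er(p)=\inf_{h\ \mathrm{embedding}}\ \max_{u\in\U}|G(u)-h(u)| ,
\]
and the value is unchanged if only feedforward models are allowed. For $m=1$,
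\[
\Er(p)=\tfrac12\min\Big\{\max_{u\le u'}\big(G(u)-G(u')\big),\
\max_{u\le u'}\big(G(u')-G(u)\big)\Big\},
\]
which is zero if and only if $G$ is monotone.
\end{theorem}

The rank condition involves all slope matrices $\Theta$, including those that no
equilibrium produces. Theorem~\ref{th:rank} shows that this costs nothing in
accuracy. The models in the proof have the form
\begin{equation}\label{eq:rankmodel}
y(k+1)=\Psi(u(k))+\psi\big(\Delta\phi(k),\dots,\Delta\phi(k-L)\big),\qquad
\Delta\phi(k)=\phi(u(k))-\phi(u(k-1)).
\end{equation}
Here $\phi$ and $\psi$ are unconstrained shallow networks. The map $\Psi$ is a
nonsingular affine map followed by residual layers
\begin{equation}\label{eq:res}
w\mapsto w+W_i\sigma(V_iw+b_i)+b_i',\qquad\norm{W_i}\,\norm{V_i}<1,
\end{equation}
as in invertible residual networks \cite{behrmann}. With $\tilde V_i=t_iV_i$, the
constraint in \eqref{eq:res} is equivalent to $W_iW_i^\top\prec t_iI$ and
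$\tilde V_i^\top\tilde V_i\prec t_iI$ for some $t_i>0$, which are LMIs by Schur
complement. The rank condition can thus be enforced during training by these LMIs
and the nonsingularity of one $m\times m$ matrix, without increasing the infimal
error.

\section{The design inequality}\label{sec:design}
\subsection{Minimum-phase filters}
A \emph{filter} is a polynomial map $h(a)=h(a_0,\dots,a_L)$ with values in $\R^m$,
that is, a finite Volterra series.

\begin{definition}
A filter $h$ is \emph{minimum phase} if there are $\gamma>0$ and $\rho\in(0,1)$
such that
\begin{equation}\label{eq:mp}
\norm{a-a'}_\rho\le\gamma\,\norm{\bh(a)-\bh(a')}_\rho\qquad\forall a,a'\in\cU .
\end{equation}
\end{definition}

In words, the input can be recovered causally from the output, with exponentially
fading sensitivity. For linear filters this is the usual requirement of a causal
stable inverse. It is enough to verify \eqref{eq:mp} with $|a_0-a_0'|$ on the
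left, since one can then apply it to $\tau^ja,\tau^ja'$ and multiply by $\rho^j$.

\subsection{Main result}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:plant} and~\ref{as:net},
\begin{equation}\label{eq:main}
\Ec(p)=\inf_{h\ \mathrm{minimum\ phase}}\per{p-h},
\end{equation}
and the value is unchanged if only globally certified feedforward models are
allowed.
\end{theorem}

Hence a plant has arbitrarily accurate stable certified models if and only if its
mean response to periodic inputs is a uniform limit of those of minimum-phase
filters. The plant itself need not be minimum phase. For a stable linear plant
with nonsingular static gain, for example, one can take $h(a)=G(a_0)$, wherever
the zeros lie. In the terminology of \cite{wright}, static equivalence to a
minimum-phase output has to be strengthened to equivalence in the mean over all
periodic inputs. Restricting \eqref{eq:mp} and \eqref{eq:main} to constant
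histories gives $\Er\le\Ec$.

The models that approach the infimum have the form
\begin{equation}\label{eq:template}
y(k+1)=w(k)+\psi(k)-\psi(k-1),
\end{equation}
where $w$ is the output of a deep residual filter with a contracting inverse, and
$\psi$ is an unconstrained shallow network of recent inputs. An integrator turns
the increment of $\psi$ into $\psi$ itself, which the feedback can subtract. The
term $\tilde Kq$ of the control law then inverts the residual filter exactly.

Theorem~\ref{th:main} has three consequences for the method of \cite{source}.
First, once the model may be chosen freely, neither implicit layers nor regional
sector bounds covering the operating range improve the achievable accuracy.
Second, the lower bound uses \eqref{eq:lmi} only through the nonsingularity of
$K_\epsilon$ and the incremental estimate \eqref{eq:iss} in the Appendix. A less
conservative Lyapunov function or multiplier certifying the same estimate would
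not improve the accuracy either. Third, the globally certified feedforward models
also satisfy the other matrix inequalities of \cite{source}. The terminal-cost
inequality follows from \eqref{eq:lmi} on multiplying $(P,S)$ by a large scalar.
The global observer inequality of \cite[Theorem~3]{source} holds with gains
$[0\ I]^\top$ and $0$, because the error system is then feedforward (see
Lemma~\ref{lem:cascade}).

\subsection{Tests on the plant}
The following two results bound \eqref{eq:main} without a search over filters. The
first requires the mean output to be monotone with respect to a constant offset
added to any periodic input.

\begin{proposition}\label{pr:suff}
Let $p$ be a $C^1$ function of $a_0,\dots,a_L$, and let $J=\sum_j\partial_jp$. If
there is a nonsingular matrix $T$ such that $\sym(T\mean J(a))\succeq0$ for all
periodic $a\in\cU$, then $\Ec(p)=0$.
\end{proposition}

If $m=1$ and $p$ is a filter of degree at most two, then $J$ is affine, so
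$\mean J(a)=G'(\bar a)$, where $\bar a$ is the mean of $a$. For these plants
$\Ec(p)=0$ if and only if $G$ is monotone. Section~\ref{sec:case} shows that this
equivalence fails in degree three.

In the second result, the histories of period $N$ are identified with $\U^N$.

\begin{proposition}\label{pr:obst}
Let $e\in\R^m$ be a unit vector and let $\mu=e^\top\mean p$ on $\U^N$. Let
$\mathcal B_\pm$ be closed balls whose dimensions, possibly zero, add up to $mN$,
and let $\varphi_\pm:\mathcal B_\pm\to\U^N$ be continuous. Suppose that
\[
\mu(\varphi_+(z_+))-\mu(\varphi_-(z_-))\ge\ell>0
\qquad\text{on }\partial(\mathcal B_+\times\mathcal B_-),
\]
and that $(z_+,z_-)\mapsto\varphi_+(z_+)-\varphi_-(z_-)$ has nonzero Brouwer
degree at $0$. Then $\Ec(p)\ge\ell/2$.

In particular, $\Ec(p)>0$ if $\mu$ has, in the interior of $\U^N$, a strict local
extremum, or a nondegenerate critical point near which it is $C^2$.
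\end{proposition}

\section{Models without open-loop stability}\label{sec:clock}
The design in \cite{source} makes no stability assumption on the model. If we drop
ours, the obstruction disappears entirely.

\begin{theorem}\label{th:clock}
Under Assumptions~\ref{as:plant} and~\ref{as:net}, for every $\eta>0$ there is a
globally certified model, not necessarily stable, with $\err\le\eta$.
\end{theorem}

This includes plants such as $p(a)=a_0^2$ and $p=0$. The model contains a bounded,
self-sustained pulse train that is almost invisible at the output. By
Lemma~\ref{lem:basic} it also satisfies the rank condition. There is no conflict
with \cite{source}, whose stability theorem concerns the model. The point is that
feasibility of the design, even combined with a small simulation error for all
inputs and all times from one initial state, places no restriction on the plant.

\section{Case study}\label{sec:case}
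Let $m=1$ and $\U=[-1,1]$, and consider a plant whose gain depends on the input
rate:
\begin{equation}\label{eq:ex}
p(a)=\frac{a_0+a_1}{2}\;g\Big(\frac{|a_0-a_1|}{2}\Big),
\end{equation}
where $g:[0,1]\to\R$ is continuous and $g(0)=1$. Define
\[
\ell_\pm=\max_{d\in[0,1]}\ \pm(1-d)g(d),\qquad\ell=\min\{\ell_+,\ell_-\}.
\]

\begin{proposition}\label{pr:ex}
For the plant \eqref{eq:ex}, $\Er(p)=0$ and $\ell/2\le\Ec(p)\le\ell$. In
particular, $\Ec(p)=0$ if and only if $g\ge0$.
\end{proposition}

The choice $g(d)=1-\kappa d^2$ gives the cubic plant
\[
y(k+1)=\frac{u(k)+u(k-1)}{2}\Big(1-\frac\kappa4\big(u(k)-u(k-1)\big)^2\Big).
\]
Its static characteristic is the identity, and its linearisation is the same at
every equilibrium and for every $\kappa$. No steady-state or small-signal test
therefore detects $\kappa$. Nevertheless, arbitrarily accurate stable certified
models exist if and only if $\kappa\le1$.

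For $\kappa=9$ we have $\ell_+=1$, and $d=2/3$ shows that $\ell_-\ge1$. The maximum
defining $\ell_-$ is attained at $d=(3+2\sqrt3)/9$, which gives
$\norm p=\ell_-<1.03$. Every stable certified model thus has error at least $1/2$,
almost half the peak output, whatever its order, width and depth. Note that
$u\equiv\bar y$ brings this plant to any setpoint $\bar y\in[-1,1]$ in two steps.
What is ruled out is an accurate stable model with an incremental certificate over
the whole input range.

\section{Conclusions}\label{sec:concl}
For square fading-memory plants, we have determined the accuracy that is lost by
requiring a stable RNN model to support the velocity-form design. The rank
condition constrains only the static characteristic. The design inequality
constrains the mean response to all periodic inputs, and nothing else. Without
stability of the model it constrains nothing.

The results give no bound on the size of the networks, and they do not address the
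robustness of the resulting controller to the remaining model error. Quantitative
versions are a natural next step. It also remains to treat rate-limited inputs,
which can exclude the alternating signals behind Proposition~\ref{pr:ex}, and to
decide whether \eqref{eq:main} still holds for control laws with $\tilde K=0$.

\appendix
\section{Proof of the main results}
Shallow networks with a bounded, continuous, nonconstant activation are dense in
the continuous functions on any compact subset of a Euclidean space \cite{hornik}.
Together with the Stone--Weierstrass theorem, this gives the following fact.
\begin{itemize}
\item[(UA)] A continuous function on a compact subset of a countable product of
Euclidean spaces is a uniform limit of shallow networks of finitely many
coordinates.
\end{itemize}
We also note that
\begin{equation}\label{eq:M}
M(\Theta)\begin{bmatrix}\delta x\\ \delta u\end{bmatrix}
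=\begin{bmatrix}\delta x-A\delta x-B\delta u-B_s\delta s\\ C\delta x\end{bmatrix},
\quad\text{where }\
\delta s=\Theta(\tilde A\delta x+\tilde B\delta u+\tilde B_s\delta s).
\end{equation}

\pf{Lemma~\ref{lem:basic}}
If $K_\epsilon\epsilon=0$, then $\xi=(0,\epsilon)$ and $q=0$ give $\Delta v=0$ and
$\xi^+=\xi$. The left side of \eqref{eq:lmi} vanishes, so $\epsilon=0$.

Now let $\Lambda=0$ and let \eqref{eq:M} vanish. Put $q=\delta s$ and
$\xi=(\delta x,\,K_\epsilon^{-1}(\delta u-K_x\delta x-\tilde Kq))$. Then
$\Delta u=\delta u$, $\xi^+=\xi$ and $q=\Theta\Delta v$. The left side of
\eqref{eq:lmi} equals $2\Delta v^\top(I-\Theta)S\Theta\Delta v\ge0$. Hence
$(\xi,q)=0$, and so $(\delta x,\delta u)=0$.\done

\subsection{Auxiliary lemmas}
The first lemma is a standard averaging argument from the theory of coboundaries;
see \cite{livsic,jenkinson}.

\begin{lemma}\label{lem:avg}
Let $f$ be a continuous vector- or matrix-valued function on $\cU$, and set
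\[
\mathcal A_nf=\frac1n\sum_{j<n}f\circ\tau^j,\qquad
\psi_n=\sum_{j<n}\Big(1-\frac{j+1}{n}\Big)f\circ\tau^j .
\]
Then
\begin{equation}\label{eq:cob}
f-(\psi_n-\psi_n\circ\tau)=\mathcal A_nf .
\end{equation}
Moreover, $\mathcal A_nf(a)-\mean f(a^{[n]})\to0$ uniformly in $a$, where
$a^{[n]}$ is the history of period $n$ with the same first $n$ entries as $a$.
\end{lemma}

\noindent\textbf{Proof.}
Comparing the coefficients of $f\circ\tau^j$ gives \eqref{eq:cob}. Let $\omega_i$
be the largest difference of $f$ between two histories with the same first $i$
entries. By uniform continuity, $\omega_i\to0$. The difference in the statement
has norm at most $(\omega_1+\dots+\omega_n)/n$.\done

A \emph{block} consists of the first two lines of \eqref{eq:rnn} and an output
$w=Du+(\text{affine function of }x,s)$. If $D$ is square and nonsingular,
eliminating $u$ in favour of $w$ gives the \emph{inverse block}, which has the same
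state and neurons. The inverse of a series connection is the series connection of
the inverses in reverse order. A block is \emph{contractive} if, for some
$P\succ0$ and $S\in\D_+$, the form
\begin{equation}\label{eq:contr}
Q(x,q)=|Ax+B_sq|_P^2-|x|_P^2+2q^\top S(\tilde Ax+\tilde B_sq-q)
\end{equation}
is negative definite. This is the contraction LMI of \cite{revay}. It is an open
condition on $(A,B_s,\tilde A,\tilde B_s)$, and it is invariant under linear
changes of state coordinates.

\begin{lemma}\label{lem:cascade}
A loop-free interconnection of contractive blocks is contractive. In particular,
every feedforward system is contractive.
\end{lemma}

\noindent\textbf{Proof.}
By induction it suffices to treat two blocks, the first feeding the second. Let
$Q_i$ be their forms and $\zeta_i=(x_i,q_i)$. Use the block-diagonal matrices built
from $(tP_1,P_2)$ and $(tS_1,S_2)$. The resulting form is
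$tQ_1(\zeta_1)+Q_2(\zeta_2)+Q'(\zeta_1,\zeta_2)$, where $Q'$ does not depend on $t$
and $|Q'|\le c|\zeta_1|(|\zeta_1|+|\zeta_2|)$. It is negative definite for large
$t$. A delay has $Q=-|x|_P^2$, and a shallow network has $Q=-2q^\top Sq$.\done

\begin{lemma}\label{lem:template}
Consider a block from $u$ to $w$ with strictly lower triangular $\tilde B_s$,
nonsingular $D$ and contractive inverse. Let $\psi(k)$ be a shallow network of
finitely many present and past values of $u$ and $w$, and let $b\in\R^m$. Append
the delays needed by $\psi$ and the states
\[
\chi(k+1)=\psi(k),\qquad y(k+1)=w(k)+b+\psi(k)-\chi(k).
\]
The resulting RNN with output $y$ satisfies Assumption~\ref{as:net}, and
\eqref{eq:lmi} is feasible for it with $\Lambda=0$.
\end{lemma}

\noindent\textbf{Proof.}
Placing the neurons of $\psi$ last keeps $\tilde B_s$ strictly lower triangular,
so Assumption~\ref{as:net} holds. The signals $w$ and $\psi$ are affine in
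$(x,u,s)$. Let $\Delta w$ and $\Delta\psi$ be their linear parts evaluated at
$(\Delta x,\Delta u,q)$, and set $\zeta=\epsilon-\Delta\chi$. Since $D$ is
nonsingular, the equation $\Delta w=-\zeta$ can be solved for $\Delta u$, and this
defines $K$ and $\tilde K$. By \eqref{eq:vel},
\[
\zeta^+=(\epsilon+\Delta w+\Delta\psi-\Delta\chi)-\Delta\psi=0 .
\]
In the coordinates $(\Delta x,\zeta)$, system \eqref{eq:vel} is therefore the
loop-free interconnection of the following parts, in this order: the system
$\zeta^+=0$; the inverse block, driven by $-\zeta$; the delays; the network
$\psi$; the state $\Delta\chi$; and the state $\Delta y$. It is contractive by
Lemma~\ref{lem:cascade}, and its form \eqref{eq:contr} is the left side of
\eqref{eq:lmi} with $\Lambda=0$.\done

The next lemma extends to systems with memory the near-identity factorisation of
Bartlett, Evans and Long \cite{bartlett}, whose rescaling we use. For a
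minimum-phase filter $h$, let
\begin{equation}\label{eq:ht}
h_t(a)=h(0)+\frac{h(ta)-h(0)}{t},\qquad t\in[0,1].
\end{equation}
This is a polynomial in $(t,a)$, with $h_1=h$ and $h_0(a)=h(0)+\sum_jD_ja_j$, where
$D_j=\partial_jh(0)$. Since $t\,\cU\subseteq\cU$, every $h_t$ satisfies
\eqref{eq:mp} with the same $\gamma$ and $\rho$; the case $t=0$ follows by
continuity.

\begin{lemma}\label{lem:factor}
Let $h$ be minimum phase and $\eta>0$. There is a feedforward block
$w(k)=\Psi(u^k)$, with nonsingular $D$ and contractive inverse, such that
$\norm{h-\Psi}\le\eta$. If $h$ depends only on $a_0$, then $\Psi$ can be taken to
be a nonsingular affine map followed by layers \eqref{eq:res}.
\end{lemma}

\noindent\textbf{Proof.}
We treat the affine filter $h_0$, express \eqref{eq:ht} as a flow, and discretise
the flow.

1. By scaling, \eqref{eq:mp} for $h_0$ extends to all bounded histories. Thus the
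linear part of $\bh_0$ annihilates no nonzero bounded history. Testing it on
$(a_0,0,0,\dots)$ shows that $D_0$ is nonsingular. If $|z|\ge1$ and
$\sum_jD_jz^{-j}\bar a=0$ for a complex vector $\bar a$, testing it on the real and
imaginary parts of $(z^{-j}\bar a)_j$ shows that $\bar a=0$. The inverse of $h_0$,
realised with past inputs as states, therefore has a Schur companion matrix, and
it is contractive.

2. Define $\Xi(t,\bh_t(a))=\partial h_t(a)/\partial t$ for $t\in[0,1]$ and
$a\in\cU$. By \eqref{eq:mp},
\[
\norm{a-a'}_\rho\le\gamma\norm{\bh_t(a)-\bh_{t'}(a')}_\rho+c|t-t'| .
\]
Hence $\Xi$ is well defined, bounded, and Lipschitz for the metric
$|t-t'|+\norm{w-w'}_\rho$. Apply McShane's extension \cite{mcshane} to each
component and truncate. This extends $\Xi$ to all $t\in[0,1]$ and all bounded
histories, with a Lipschitz constant $c_1$ and a bound $c_2$. Writing
$\boldsymbol\Xi(t,\cdot)$ for the induced operator, we have
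$\frac{d}{dt}\bh_t(a)=\boldsymbol\Xi(t,\bh_t(a))$.

3. Let $R=\norm{h_0}+c_2+1$ and $\eta'\in(0,1]$. By (UA), there is a shallow
network $\hat\Xi$ of $t$ and finitely many entries which is within $\eta'$ of $\Xi$
for $t\in[0,1]$ and all histories with entries of norm at most $R$. Consider the
Euler scheme
\[
w^{(0)}=\bh_0(a),\qquad
w^{(i+1)}=w^{(i)}+\tfrac1n\,\hat{\boldsymbol\Xi}(i/n,w^{(i)}),\qquad0\le i<n .
\]
By induction, the entries of $w^{(i)}$ have norm at most
$\norm{h_0}+(c_2+1)i/n\le R$. The errors
$e_i=\norm{w^{(i)}-\bh_{i/n}(a)}_\rho$ satisfy $e_0=0$ and
\[
e_{i+1}\le(1+c_1/n)e_i+\eta'/n+c/n^2 ,
\]
so $e_n\le\exp(c_1)(\eta'+c/n)$ uniformly in $a$. Let $\Psi(a)=w^{(n)}_0$. Fix
$\eta'$ small, and with it $\hat\Xi$. Then $\norm{h-\Psi}\le\eta$ for all large
$n$.

4. Each Euler step is a block with $D=I$, whose state stores past values of its
input. The steps differ only in their biases, and their output weights are $W/n$,
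where $W$ is the output weight of $\hat\Xi$. As $n\to\infty$, the matrices of the
inverse of a step converge to those of a chain of delays feeding a shallow
network. By Lemma~\ref{lem:cascade} and openness, all these inverses are
contractive for large $n$. Step~1 and Lemma~\ref{lem:cascade} then show that the
inverse of $\Psi$ is contractive.

If $h$ depends only on $a_0$, the same construction is carried out in $\R^m$
instead of the space of histories. The norm constraint in \eqref{eq:res} holds for
large $n$.\done

The last lemma concerns a stable model. Let $\cU_0$ be the set of finitely
supported histories in $\cU$, which is dense in $\cU$. Since $x^\circ$ is an
equilibrium, $x(k+1)=X(u^k)$ for a function $X$ on $\cU_0$.

\begin{lemma}\label{lem:stable}
The function $X$ extends continuously to $\cU$, with $X(a)=F(X(\tau a),a_0)$ and
$\norm{p-CX}=\err$. Let $f(a)$ be a $C^1$ function of $(X(\tau^2a),a_0,a_1)$ with
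values in $\R^m$. For every $\rho\in(\lambda,1)$ and $\eta>0$ there is a filter $h$
with $\norm{f-h}\le\eta$ and $\Lip_\rho(f-h)\le\eta$.
\end{lemma}

\noindent\textbf{Proof.}
The chain rule and Definition~\ref{def:stable} give
$\norm{\partial_jX}\le c\lambda^j$ on $\cU_0$. By convexity,
$|X(a)-X(a')|\le c\sum_j\lambda^j|a_j-a'_j|$, and the first claims follow by
density.

Similarly, $\norm{\partial_jf}\le c\lambda^j$. Each $\partial_jf$ is a continuous
function of finitely many $X(\tau^ia)$ and $a_i$, so it extends continuously to
$\cU$. Let $f_L(a)=f(a_0,\dots,a_L,0,\dots)$. By uniform continuity, $f_L\to f$
and, for each $j$, $\partial_jf_L\to\partial_jf$ uniformly. Dominated convergence
gives
\[
\Lip_\rho(f-f_L)\le\sum_j\rho^{-j}\norm{\partial_jf-\partial_jf_L}\to0 .
\]
Finally, $f_L$ is a $C^1$ function of finitely many variables, so it is a $C^1$
limit of polynomials on $\U^{L+1}$.\done

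\subsection{Proofs of the theorems}
\pf{Theorem~\ref{th:rank}}
We prove the lower bound, the upper bound and the scalar formula in turn.

1. Take a stable model satisfying the rank condition. For $u\in\U$, the state
$X(u,u,\dots)$ is an equilibrium. Let $\hat G(u)$ be its output, so that
$|G-\hat G|\le\err$. The signals $v$ at these equilibria lie in a bounded set. By
the mean value theorem, the differences between two equilibria satisfy
$\delta s=\Theta\delta v$ with $\Theta$ diagonal and
$\theta_0I\preceq\Theta\preceq I$, for a fixed $\theta_0>0$. By \eqref{eq:M},
$M(\Theta)(\delta x,\delta u)=(0,\delta\hat G)$. Since $M(\Theta)^{-1}$ is bounded
on this compact set of slopes, $|\delta u|\le\gamma|\delta\hat G|$.

Apply Lemma~\ref{lem:stable} to $f=CX$ and restrict the filter to constant
histories. This gives a polynomial $h$ such that $\hat G-h$ has supremum and
Lipschitz constant at most $\eta$ on $\U$. For $\eta<1/\gamma$, $h$ is an
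embedding, and $|G-h|\le\err+\eta$.

2. Let $h$ be an embedding, and let $\Psi$ be its static approximation from
Lemma~\ref{lem:factor}. The function $f(a)=p(a)-G(a_0)$ vanishes on constant
histories. Let $\phi_0(u)=(u,uu^\top)$ and
\[
\Pi(a)=\big(\phi_0(a_j)-\phi_0(a_{j+1})\big)_{j\ge0}.
\]
Then $\Pi(a)=0$ exactly for constant $a$. Any other $a$ is determined by $\Pi(a)$.
Indeed, choose $j$ with $d=a_j-a_{j+1}\ne0$ and let $\bar a=(a_j+a_{j+1})/2$. Then
\[
a_ja_j^\top-a_{j+1}a_{j+1}^\top=d\bar a^\top+\bar ad^\top ,
\]
and the right side is an injective linear function of $\bar a$. Thus $\Pi(a)$
determines $\bar a$ and all the increments of $a$.

It follows that $f$ is constant on the fibres of $\Pi$. By compactness, it is a
continuous function of $\Pi(a)$. By (UA), it is within $\eta$ of a shallow network
$\psi$ of finitely many entries of $\Pi(a)$. Since $\psi$ is Lipschitz, we can
replace $\phi_0$ by a shallow network $\phi$ at a further cost $\eta$. The
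feedforward model \eqref{eq:rankmodel} then has error at most
$\max_\U|G-h|+3\eta$.

Realise this model with $y$ and the past values of $\phi(u)$ as states. Suppose
that \eqref{eq:M} vanishes for some $\Theta$. The perturbation of each stored value
of $\phi$ then equals that of its present value. The perturbations of the
arguments of $\psi$ therefore vanish, and so does that of $\psi$. Hence
\[
0=\delta y=\prod_i(I+W_i\Theta_iV_i)\,D\,\delta u ,
\]
where the $\Theta_i$ are diagonal blocks of $\Theta$. All factors are nonsingular,
so $\delta u=0$, and then $\delta x=0$. This is the rank condition.

3. Let $m=1$. Embeddings are monotone. A nondecreasing function is at distance at
least $\frac12\max_{u\le u'}(G(u)-G(u'))$ from $G$. This distance is attained by
the continuous nondecreasing function
$u\mapsto\frac12(\max_{u'\le u}G(u')+\min_{u'\ge u}G(u'))$. Its Bernstein
polynomials, plus a small positive multiple of $u$, are embeddings that approximate
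it. The nonincreasing case is symmetric.\done

\pf{Theorem~\ref{th:main}}
The proof has three steps.
\begin{itemize}
\item[1.] From a stable certified model, construct a function $f$ with the same
periodic means.
\item[2.] Show that $f$ is close to a minimum-phase filter.
\item[3.] Conversely, construct a model from a minimum-phase filter.
\end{itemize}

1. Take a stable certified model, and extend its admissible trajectories by rest to
negative times. Using Lemma~\ref{lem:basic}, define
\[
z(k)=K_\epsilon^{-1}\big(u(k)-K_xx(k)-\tilde Ks(k)\big),\qquad
r(k)=y(k)-z(k)+z(k-1).
\]
Thus $z$ is the integrator state, and $r$ the time-varying reference, for which the
controller would generate the given input. We have $r(k)=f(u^k)$, where $f$ is a
$C^1$ function of $(X(\tau^2a),a_0,a_1)$. The increments of $z$ cancel over a
period, so $\mean f=\mean{CX}$. Hence $\per{p-f}\le\err$.

2. Let $\delta$ denote the difference between two admissible trajectories, and put
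$\xi(k)=(\delta x(k),\delta z(k))$ and $q(k)=\delta s(k)$. In \eqref{eq:vel} we
then have $\Delta u=\delta u(k)$ and $\Delta v=\delta v(k)$, and
\[
\xi(k+1)=\xi^+-\big(0,\delta r(k+1)\big).
\]
Each $q_i$ equals $\delta v_i$ times a number in $[\Lambda_{ii},1]$, so the last
term of \eqref{eq:lmi} is nonnegative. Since \eqref{eq:lmi} is strict, there are
$\lambda_1\in(0,1)$ and $c_0>0$ such that
$|\xi^+|_P^2+c_0|q|^2\le\lambda_1^2|\xi|_P^2$. Therefore
\[
|\xi(k+1)|_P\le\lambda_1|\xi(k)|_P+c|\delta r(k+1)|,\qquad
|\delta u(k)|\le c|\xi(k)|_P .
\]
Fix $\rho\in(\max\{\lambda,\lambda_1\},1)$. As $\xi(k)=0$ for $k<0$, we obtain
\begin{equation}\label{eq:iss}
|\delta u(k)|\le c\sum_{j\ge0}\lambda_1^j|\delta r(k-j)|
\le\gamma\norm{\delta r^k}_\rho .
\end{equation}
Thus $f$ satisfies \eqref{eq:mp} on $\cU_0$, and by continuity on $\cU$. Take $h$
from Lemma~\ref{lem:stable} with $\eta\le1/(2\gamma)$. Then
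\[
\norm{a-a'}_\rho\le\gamma\norm{\bh(a)-\bh(a')}_\rho+\tfrac12\norm{a-a'}_\rho ,
\]
so $h$ is minimum phase. Moreover, $\per{p-h}\le\err+\eta$. This proves ``$\ge$''
in \eqref{eq:main}.

3. Let $h$ be minimum phase and $\eta>0$. Take $\Psi$ from Lemma~\ref{lem:factor}
and apply Lemma~\ref{lem:avg} to $f=p-\Psi$. For large $n$,
\[
\norm{p-\Psi-(\psi_n-\psi_n\circ\tau)}=\norm{\mathcal A_nf}
\le\per f+\eta\le\per{p-h}+2\eta .
\]
By (UA), choose a shallow network $\psi$ within $\eta$ of $\psi_n$. The model
\eqref{eq:template}, started at rest, is feedforward and hence stable. It is
globally certified by Lemma~\ref{lem:template}, and its error is at most
$\per{p-h}+4\eta$.\done

\pf{Theorem~\ref{th:clock}}
We construct a block that accumulates the plant output over $N$ steps and releases
it in one pulse, and then apply Lemma~\ref{lem:template}. By uniform continuity, we
may assume that $p$ depends only on $a_0,\dots,a_L$.

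1. Let $N>L+1$, let $\alpha>0$ satisfy $\alpha\max_\U|u|\le1/2$, and take
$b\in\R^m$ with $|b|=N\norm p+3$. Let $\pi$ be the projection onto $\U$. Let
$\vartheta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Define
\[
\beta(w_1,\dots,w_{N-1})=\vartheta\big(\max_i|w_i|\big)
\Big(b+\sum_{i=1}^{N-1-L}p\big(\pi(w_i/\alpha),\dots,\pi(w_{i+L}/\alpha)\big)\Big).
\]
This function is continuous, and $|\beta|\le2|b|$. Let $\hat\beta$ be a shallow
network within $\eta'\le1/2$ of $\beta$ on $\{\max_i|w_i|\le2|b|+1\}$, and consider
the block
\[
w(k)=\alpha u(k)+\hat\beta\big(w(k-1),\dots,w(k-N+1)\big).
\]
It has $\tilde B_s=0$ and $D=\alpha I$. Its inverse is feedforward, hence
contractive.

2. Start the block from the zero state at a time $-k_0$, where $k_0$ is a multiple
of $N$, with $u(k)=0$ for $k<0$. By induction on $k$, we have $|w(k)|\le2|b|+1$ and
the following alternative.
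\begin{itemize}
\item If $N$ divides $k$, the previous $N-1$ values have norm at most $1$. Hence
$\vartheta=1$ and $|w(k)|\ge|b|-N\norm p-1=2$.
\item Otherwise, one of them has norm at least $2$. Hence $\vartheta=0$,
$|w(k)-\alpha u(k)|\le\eta'$, and $|w(k)|\le1$.
\end{itemize}
In the second case, $\pi(w(k)/\alpha)$ is within $\eta'/\alpha$ of $u(k)$. Set
$f(k)=p(u^k)-w(k)+b/N$. The average of $f$ over $N$ consecutive times ending at a
multiple of $N$ has norm at most
\[
\frac{(L+1)\norm p}{N}+\alpha\max_\U|u|+\eta'+\omega(\eta'/\alpha),
\]
where $\omega$ is a modulus of continuity of $p$. Choose $N$, then $\alpha$, then
$\eta'$, so that this is at most $\eta/4$. Since $f$ is uniformly bounded, there is
an $n$, independent of $k_0$ and of the input, such that its average over any $n$
consecutive times has norm at most $\eta/2$.

3. The signal $\sum_{j<n}(1-\frac{j+1}{n})f(k-j)$ is a continuous function of
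finitely many values of $u$ and $w$, which range in a compact set. Approximate it
within $\eta/4$ by a shallow network $\psi(k)$. By the identity \eqref{eq:cob},
\[
y(k+1)=w(k)-b/N+\psi(k)-\psi(k-1)
\]
is within $\eta$ of $p(u^k)$ once all delays have been filled. Take $k_0$ large
enough for this to hold from $k=0$ on, and let $x^\circ$ be the state at time $0$.
The admissible trajectories are uniformly bounded, and the model is globally
certified by Lemma~\ref{lem:template}.\done

\subsection{Proofs of the propositions}
\pf{Proposition~\ref{pr:suff}}
The filter is obtained from a low-gain integral controller, in the spirit of
\cite{desoer,simpson}. Multiplication by $T^{-1}$ preserves the minimum-phase
property, so by Theorem~\ref{th:main} we may assume $T=I$. Replace $p$ by a
polynomial that is $C^1$-close to $p+3\eta a_0$. Since $\Ec$ is continuous and
$\eta>0$ is arbitrary, it suffices to treat a filter $p$ with
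$\sym\mean J\succeq2\eta I$. By Lemma~\ref{lem:avg}, there is an $n$ with
$\sym\mathcal A_nJ\succeq\eta I$ on $\cU$.

For $\alpha\in(0,1]$, the filter $h(a)=p(\tau a)+(a_0-a_1)/\alpha$ satisfies
$\per{p-h}=0$. We show that it is minimum phase for small $\alpha$. Let $d=a-a'$
and $r=\bh(a)-\bh(a')$. Then
\begin{equation}\label{eq:lowgain}
d_i=d_{i+1}-\alpha\sum_{j=0}^LJ_{ij}d_{i+1+j}+\alpha r_i,\qquad
J_{ij}=\int_0^1\partial_jp\big(\tau^{i+1}(a'+td)\big)\,dt .
\end{equation}
Let $\rho\in[1/2,1)$. The constants below do not depend on $\alpha$ or $\rho$. For
$i\le n+L$, \eqref{eq:lowgain} gives
$|d_i-d_{i+1}|\le c\alpha(\norm d_\rho+\norm r_\rho)$. Sum \eqref{eq:lowgain} over
$i<n$, and use this bound to replace each $d_{i+1+j}$ by $d_n$:
\[
|d_0-(I-\alpha n\bar J)d_n|\le c\alpha^2\norm d_\rho+c\alpha\norm r_\rho,\qquad
\bar J=\int_0^1\mathcal A_nJ\big(\tau(a'+td)\big)\,dt .
\]
Since $\sym\bar J\succeq\eta I$, we have
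$\norm{I-\alpha n\bar J}\le1-\alpha n\eta+c\alpha^2$. Hence
\[
|d_0|\le\theta\norm d_\rho+c\alpha\norm r_\rho,\qquad
\theta=\rho^{-n}(1-\alpha n\eta+c\alpha^2)+c\alpha^2 .
\]
Choose $\alpha$ small, and then $\rho$ close to $1$, so that $\theta<1$. Applying
the estimate to all shifts of $a$ and $a'$ gives
$(1-\theta)\norm d_\rho\le c\alpha\norm r_\rho$, which is \eqref{eq:mp}.\done

\pf{Proposition~\ref{pr:obst}}
Suppose that a minimum-phase filter $h$ has $\per{p-h}<\ell/2$. The operators
$\bh_t$ from \eqref{eq:ht} preserve the period, and they are injective on $\U^N$.
Consider the maps
\[
\Omega_t(z_+,z_-)=\bh_t(\varphi_+(z_+))-\bh_t(\varphi_-(z_-))\in\R^{mN}.
\]
On the boundary of $\mathcal B_+\times\mathcal B_-$ we have
$\varphi_+(z_+)\ne\varphi_-(z_-)$, so $\Omega_t\ne0$ there. The map $\Omega_0$ is
$\varphi_+-\varphi_-$ followed by a nonsingular linear map. By homotopy invariance
of the degree \cite{deimling}, $\Omega_1$ has nonzero degree at $0$.

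On the other hand, at a boundary point the mean of the $N$ entries of $\Omega_1$
has scalar product at least $\ell-2\per{p-h}>0$ with $e$. The boundary is thus
mapped into an open half-space that does not contain $0$, and the degree is zero.
This contradiction and Theorem~\ref{th:main} give $\Ec(p)\ge\ell/2$.

At a strict local minimum, let $\varphi_+$ parametrise a small ball around the
point, and let $\varphi_-$ be the point itself. For a maximum, replace $e$ by $-e$.
At a nondegenerate critical point, let $\varphi_\pm$ parametrise small discs,
centred at the point, in the positive and negative spectral subspaces of the
Hessian. In each case $\varphi_+-\varphi_-$ is linear and nonsingular, and the
boundary inequality holds for some $\ell>0$.\done

\pf{Proposition~\ref{pr:ex}}
Since $G(u)=u$, Theorem~\ref{th:rank} gives $\Er(p)=0$. Use the coordinates
$\bar a=(a_0+a_1)/2$ and $d=(a_0-a_1)/2$. Then $\U^2=\{|\bar a|+|d|\le1\}$ and
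$p=\bar a\,g(|d|)$.

1. Let $g_+=\max\{g,0\}$ and $p_+=\bar a\,g_+(|d|)$, so that
$\norm{p-p_+}=\ell_-$. The plant $p_+$ is a uniform limit of plants
$\bar a\,\tilde g(d^2)$, where $\tilde g$ is a polynomial that is nonnegative on
$[0,1]$. For these plants $J=\tilde g(d^2)\ge0$. Proposition~\ref{pr:suff} gives
$\Ec(p_+)=0$, so $\Ec(p)\le\ell_-$. The same argument with $\min\{g,0\}$ and $T=-1$
gives $\Ec(p)\le\ell_+$.

2. Let $\ell>0$, and let $d_\pm\in[0,1)$ attain $\ell_\pm$, so that
$g(d_+)>0>g(d_-)$. Let both $\mathcal B_\pm$ be the interval with endpoints $d_+$
and $d_-$. Set $g_0=\min\{g(d_+),-g(d_-)\}$ and
\[
\omega(d)=(1-d)\max\{-1,\min\{1,g(d)/g_0\}\}.
\]
Take $N=2$ and, in the coordinates $(\bar a,d)$, let
$\varphi_\pm(z)=(\pm\omega(z),z)$. On histories of period two,
$\mean p=\bar a\,g(|d|)$. Hence
\[
\mean p(\varphi_+(z_+))-\mean p(\varphi_-(z_-))
=\omega(z_+)g(z_+)+\omega(z_-)g(z_-).
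\]
Both terms are nonnegative, and each equals $\ell_\pm$ when its argument is
$d_\pm$. The sum is therefore at least $\ell$ on the boundary.

Finally, $\varphi_+(z_+)-\varphi_-(z_-)=(\omega(z_+)+\omega(z_-),\,z_+-z_-)$.
Deform $\omega$ linearly into the affine function with the same endpoint values.
No zero appears on the boundary, since it would require $z_+=z_-$ to be an
endpoint, where $\omega\ne0$. The endpoint values have opposite signs, so the final
map is affine and nonsingular, with its zero in the interior. The degree is
$\pm1$, and Proposition~\ref{pr:obst} gives $\Ec(p)\ge\ell/2$.\done

\end{document}
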